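# When Additive Density Regression Beats the Univariate Rate

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In additive density regression, the log quantile density of a random distribution on $[0,1]$ is modeled as an additive function of the predictors plus an independent error. Existing estimators attain the univariate rate $n^{-2/5}$. We show that this rate is not optimal for the model. A quantile density integrates to one, which forces an independent error to be orthogonal to the signal on the exponential scale. We exploit this with a penalty that exchanges residuals between subjects. For fully observed densities, twice continuously differentiable components, a uniformly bounded and Lipschitz intercept and error, and a nondegenerate design, the estimator is root-$n$ consistent and asymptotically Gaussian in $L_2$. We also treat the larger model in which signal plus error is renormalized. If the interaction between predictors and error in the log normalizing constant has size at most $\kappa$, the minimax $L_2$ rate under the same conditions is
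$$\max\big\{n^{-1/2},\ \min(\kappa^{8/23}n^{-6/23},\ n^{-2/5})\big\}.$$
The regression surface can be estimated at this rate without knowing $\kappa$. The upper bounds extend to densities that are estimated with sufficient uniform accuracy.

**KEYWORDS:** Additive models; Log quantile density; Minimax rates; Random densities; Root-$n$ consistency.

## 1. Introduction

Suppose that each of $n$ independent subjects provides a predictor vector $\mathbf X_i\in[0,1]^d$ and a random density $f_i$ with support $[0,1]$. Let $\Psi(f)=\log (F^{-1})'$ be the log quantile density of $f$. Han, Müller, and Park (2019) proposed the model
$$\Psi(f_i)=g_0+\sum_{j=1}^d g_j(\cdot,X_{i,j})+\varepsilon_i,\tag{1.1}$$
in which the error process $\varepsilon_i$ is independent of $\mathbf X_i$. They estimated the components by smooth backfitting and obtained a nondegenerate normal limit at the rate $n^{-2/5}$. We ask whether this is the best rate available in (1.1).

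The transformation $\Psi$ is due to Petersen and Müller (2016), and Kokoszka et al. (2019) adapted it to varying supports. Other approaches to density responses use the Aitchison geometry (Talská et al. 2018) or the Wasserstein metric (Petersen and Müller 2019); see Petersen, Zhang, and Kokoszka (2022) for a review. Smooth backfitting (Mammen, Linton, and Nielsen 1999) was extended to general Hilbertian responses by Jeon and Park (2020), again with the univariate rate. That rate has been the benchmark since Stone (1985), and it remains so in recent decision-theoretic work on scalar additive models (Ferrere, Gamboa, and Loubes 2026; Jirak, Meister, and Rohde 2026). We know of no faster estimator for (1.1).

The usual lower bound argument moves the regression function in a direction in which the errors also vary. Model (1.1) does not permit such a move. Every density supported on $[0,1]$ satisfies $\int_0^1e^{\Psi(f)}=1$. Writing $g=g_0+\sum_jg_j$, independence gives
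$$\int_0^1e^{g(u,\mathbf x)}e^{\varepsilon(u)}\,du=1\tag{1.2}$$
for almost every combination of a predictor value and an error. Thus every contrast $e^{g(\cdot,\mathbf x)}-e^{g(\cdot,\mathbf x')}$ is orthogonal to every $e^{\varepsilon}$. The integral constraint is well known, but its effect on attainable rates appears not to have been studied.

The closest idea we know is the envelope model of Cook, Li, and Chiaromonte (2010), which Jacobson (2025) extended to nonparametric regression. There one gains efficiency by removing variation orthogonal to the signal, the response is a vector, and the separation is an added assumption. Here the separation follows from the model. It holds on a scale on which the regression is not additive, and both subspaces are unknown and may have infinite dimension.

Condition (1.2) is restrictive, and in practice one often divides by the integral instead of requiring it to equal one. We therefore work in the renormalized model and measure departure from independence on the $\Psi$ scale by a single number $\kappa$, which vanishes in (1.1). Under the boundedness, smoothness and design conditions of Section 3, we determine the minimax $L_2$ rate for every $\kappa$, with no logarithmic gap. For the smoothness assumed by Han, Müller, and Park, the rate is parametric when $\kappa=O(n^{-11/16})$, and it is faster than $n^{-2/5}$ exactly when $\kappa=o(n^{-2/5})$. In particular, model (1.1) and its unrestricted renormalized version have different minimax rates.

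Section 2 describes the model and the estimator. Section 3 contains the rates, the limit distribution and an adaptation result, and Section 4 gives examples. All proofs are in the Appendix.

## 2. Model and Estimation

### 2.1. The Renormalized Model

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ be the inner product and norm of $L_2[0,1]$. For a bounded function $\phi$ on $[0,1]$, put
$$\Lambda(\phi)=\log\int_0^1e^{\phi(u)}du,\qquad \mathcal N(\phi)=e^{\phi-\Lambda(\phi)}.$$
We write $g(\mathbf x)$ for $g(\cdot,\mathbf x)$ and $g_+=g_1+\dots+g_d$. The model is
$$\Psi(f_i)=g(\mathbf X_i)+\varepsilon_i-T(\mathbf X_i,\varepsilon_i),\qquad T(\mathbf x,\varepsilon)=\Lambda(g(\mathbf x)+\varepsilon),\tag{2.1}$$
where the $(\mathbf X_i,\varepsilon_i)$ are iid copies of $(\mathbf X,\varepsilon)$ and $\varepsilon$ is independent of $\mathbf X$. Model (1.1) is the case $T=0$. Define $\kappa\ge0$ by
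$$\kappa^2=\min_{a,b}\,\mathrm E\{T(\mathbf X,\varepsilon)-a(\mathbf X)-b(\varepsilon)\}^2,\tag{2.2}$$
where the minimum is over square integrable real functions.

Subtracting from $g_0$, $g_j$ and $\varepsilon$ their averages over $u$ changes neither the densities nor $\kappa$. From now on these functions therefore integrate to zero in $u$. We also take $\mathrm E\varepsilon=0$ and $\mathrm Eg_j(\cdot,X_j)=0$ for $j\ge1$. The centered responses then satisfy
$$Y_i:=\Psi(f_i)-\int_0^1\Psi(f_i)=g(\mathbf X_i)+\varepsilon_i .$$

*Proposition 1.* In model (2.1) with bounded $g$ and $\varepsilon$, we have $\kappa=0$ if and only if $\Psi(f)-\mathrm E(\Psi(f)\mid\mathbf X)$ is independent of $\mathbf X$. Moreover, for $i\ne k$, the variable
$$S_{ik}=T(\mathbf X_k,\varepsilon_i)+T(\mathbf X_i,\varepsilon_k)-T(\mathbf X_i,\varepsilon_i)-T(\mathbf X_k,\varepsilon_k)\tag{2.3}$$
satisfies $\mathrm ES_{ik}^2=4\kappa^2$.

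Thus, when $\kappa$ is small, exchanging the errors of two subjects hardly changes the product of their normalizing constants. Our estimator requires the same of the residuals.

### 2.2. Estimation

Fix integers $\beta\ge2$ and $1\le s\le\beta-1$, which describe the smoothness of the components and of the errors. Put $\nu=4s/(2s+1)$ and
$$\rho_n=n^{-\frac{\beta}{2\beta+1}},\qquad r_n(\tau)=\Big(\frac{\tau^\nu}{n}\Big)^{\frac1{2+\nu+1/\beta}},\qquad \kappa_n^*=n^{-\frac12-\frac1{2\beta\nu}},\qquad \underline\tau_n=n^{-\frac{4\beta-1}{4\beta+2}}.$$
Then $r_n(\rho_n)=\rho_n$ and $r_n(\kappa_n^*)=n^{-1/2}$. Also $\underline\tau_n=o(\kappa_n^*)$, because $\underline\tau_n\le n^{-7/10}$ and $\kappa_n^*\ge n^{-11/16}$.

Let $\hat Y_i$ be the centered transform of an estimate $\hat f_i$, with $\hat Y_i=Y_i$ if $f_i$ is observed. Write $P_n$ for the average over $\mathbf X_1,\dots,\mathbf X_n$. Let $\mathcal A$ be the space of real functions $\phi(\mathbf x)=\sum_j\phi_j(x_j)$ with components in the Sobolev space $W_2^\beta[0,1]$, and set $J(\phi)=\sum_j\int_0^1(\phi_j^{(\beta)})^2$. Let $\mathcal H$ consist of the square integrable maps $u\mapsto\eta(u,\cdot)\in\mathcal A$ with $\int_0^1\eta(u,\cdot)\,du=0$, and put
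$$\mathcal J(\eta)=\int_0^1J(\eta(u,\cdot))\,du,\qquad \mathcal H_n=\{\eta\in\mathcal H:P_n\eta=0\}.$$

The pilot estimator is an additive smoothing spline (Wahba 1990). With $h_0=n^{-1/(2\beta+1)}$, let $\tilde g_+(u,\cdot)$ minimize
$$n^{-1}\sum_{i=1}^n\{\hat Y_i(u)-\phi(\mathbf X_i)\}^2+h_0^{2\beta}J(\phi)\tag{2.4}$$
over $\phi\in\mathcal A$ with $P_n\phi=0$. By linearity, $\tilde g_+\in\mathcal H_n$.

Since the orthogonality in (1.2) concerns $e^\varepsilon$, we pass to multiplicative residuals, using the smearing device of Duan (1983). Define
$$\tilde\varepsilon_i=\hat Y_i-\tilde g_+(\mathbf X_i),\quad \tilde w=n^{-1}\sum_{i=1}^ne^{\tilde\varepsilon_i},\quad \tilde Z_i=e^{\tilde\varepsilon_i}/\tilde w,\quad \tilde m_i=\mathcal N(\tilde g_+(\mathbf X_i)+\log\tilde w).$$
Let $\mathcal I$ be the set of the $n'=\lfloor n/2\rfloor$ disjoint pairs $(1,2),(3,4),\dots$. For $(i,k)\in\mathcal I$, the empirical version of (2.3) and its derivative with respect to the fit are
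$$\begin{aligned}\tilde S_{ik}&=\Lambda(\tilde g_+(\mathbf X_k)+\tilde\varepsilon_i)+\Lambda(\tilde g_+(\mathbf X_i)+\tilde\varepsilon_k)-\Lambda(\hat Y_i)-\Lambda(\hat Y_k),\\ \tilde A_{ik}\eta&=\big\langle\mathcal N(\tilde g_+(\mathbf X_k)+\tilde\varepsilon_i)-\mathcal N(\tilde g_+(\mathbf X_i)+\tilde\varepsilon_k),\ \eta(\mathbf X_k)-\eta(\mathbf X_i)\big\rangle.\end{aligned}$$

For a density $m$, let $[\phi,\psi]_m=\langle m\phi,\psi\rangle-\langle m,\phi\rangle\langle m,\psi\rangle$ be the covariance under $m$, and let $[\phi]_m^2=[\phi,\phi]_m$. Given a tuning parameter $\tau\in[\underline\tau_n,\rho_n]$, set
$$h=r_n(\tau)^{1/\beta},\qquad\lambda=\tau^2/r_n(\tau)^2.$$
Let $\hat\eta$ minimize over $\mathcal H_n$ the quadratic functional
$$\frac1n\sum_{i=1}^n\big[\tilde Z_i-\eta(\mathbf X_i)\big]^2_{\tilde m_i}+\frac1{\lambda n'}\sum_{(i,k)\in\mathcal I}\big(\tilde S_{ik}+\tilde A_{ik}\eta\big)^2+h^{2\beta}\mathcal J(\tilde g_++\eta).\tag{2.5}$$
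We call the middle term the exchange penalty. Our estimators are
$$\hat g_+=\tilde g_++\hat\eta,\qquad \hat g_0=n^{-1}\sum_{i=1}^n\hat Y_i,\qquad \hat g=\hat g_0+\hat g_+.$$
The components $\hat g_j$ of $\hat g_+$ and $\tilde g_j$ of $\tilde g_+$ are centered by $P_n\hat g_j=P_n\tilde g_j=0$. Both steps are penalized linear least squares problems, and neither requires an estimate of a subspace or of its dimension.

## 3. Theoretical Results

We measure errors in the norm $\|\eta\|^2=\int\|\eta(\mathbf x)\|_2^2\,dP_{\mathbf X}(\mathbf x)$. The dimension $d$ and a constant $L\ge2$ are fixed. Except in Theorem 3, the distribution of the data may change with $n$. The assumptions are as follows.

(D) The marginal densities of the $X_j$ lie between $1/L$ and $L$. Also, $\mathrm E\{\sum_j\phi_j(X_j)\}^2\ge L^{-1}\sum_j\mathrm E\phi_j(X_j)^2$ for all square integrable $\phi_j$ with $\mathrm E\phi_j(X_j)=0$.

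(C) For $1\le j\le d$, the partial derivatives of $g_j$ of total order $0,\dots,\beta$ are continuous and bounded by $L$.

(S) The functions $g_0$ and, almost surely, $\varepsilon$ have weak derivatives of order $0,\dots,s$ bounded by $L$.

(E) The triples $(\mathbf X_i,f_i,\hat f_i)$ are independent, and $\max_i\|\hat Y_i-Y_i\|_\infty=O_p(a_n)$ for a sequence $0\le a_n\le\rho_n$.

The setting of Han, Müller, and Park (2019) corresponds to $(\beta,s)=(2,1)$. Their condition (T) bounds $f$, $1/f$ and $f'$, and hence bounds $\Psi(f)$ and its derivative, which gives (S). Assumption (D) holds, for some $L$, if the joint density of $\mathbf X$ is bounded away from zero and infinity. Under their pairwise condition (J), the conditional expectation operators between coordinates are compact, so (D) amounts to identifiability of the components. In (E), observed densities correspond to $a_n=0$. Nothing is assumed about the rank or the eigenvalue gaps of the error covariance.

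We begin with the upper bound. Let $\bar g_j=n^{-1}\sum_ig_j(\cdot,X_{i,j})$.

*Theorem 1.* Assume (2.1), (D), (C), (S) and (E). Then $\|\tilde g_j-g_j+\bar g_j\|=O_p(\rho_n)$ for $1\le j\le d$. If
$$\max(\kappa,a_n,\underline\tau_n)\le\tau\le\rho_n,$$
then (2.5) has a unique minimizer with probability tending to one, and
$$\|\hat g_j-g_j+\bar g_j\|=O_p(r_n(\tau)),\qquad1\le j\le d.$$

The exchange penalty reduces the usual variance term $(nh)^{-1}$ to $\lambda^{\nu/2}(nh)^{-1}$, at the price of a squared bias of order $\tau^2/\lambda$. Balancing these two terms against $h^{2\beta}$ gives $r_n(\tau)$.

In model (1.1) with $\beta=2$, the theorem gives an error of order $o_p(n^{-2/5})$ whenever $a_n=o(n^{-2/5})$. This is the accuracy of density estimation that Han, Müller, and Park require for their limit theorem. We do not claim that the dependence on $a_n$ is optimal.

The dependence on $\kappa$ is optimal. Let $\mathcal P(t)$ be the set of distributions of $(\mathbf X,f)$ that satisfy (2.1), (D), (C), (S) and $\kappa\le t$. Define
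$$R_n(t)=\max\{n^{-1/2},\ \min(r_n(t),\rho_n)\}.$$

*Theorem 2.* Suppose that the densities are observed, and let $t_n\ge0$ be any sequence.

(i) Use (2.5) with $\tau=\max(t_n,\underline\tau_n)$ if $t_n<\rho_n$, and take $\hat g_+=\tilde g_+$ otherwise. Then
$$\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{\mathcal P(t_n)}\Pr\Big(\sum_{j=0}^d\|\hat g_j-g_j\|>MR_n(t_n)\Big)=0.$$

(ii) There is a constant $c>0$ such that
$$\liminf_{n\to\infty}\ \inf_{\check g_1}\sup_{\mathcal P(t_n)}\Pr\big(\|\check g_1-g_1\|\ge cR_n(t_n)\big)\ge c,$$
where the infimum is over all estimators. The same bound holds for estimators of $g$.

Only one predictor is active in the distributions used for (ii), so $\mathrm E(\Psi(f)\mid\mathbf X)$ is exactly additive for all of them. Taking $t_n=1$ shows that additivity of the conditional mean alone allows no improvement on $\rho_n$. The improvement in (1.1) comes from independence of the error.

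Next we give the limit distribution when $\kappa=0$, which includes model (1.1).

*Theorem 3.* Let the distribution of $(\mathbf X,f)$ be a fixed element of $\mathcal P(0)$. Assume (E) with $a_n=o(\kappa_n^*)$, and take $\tau=\max(a_n,\underline\tau_n)$. Then
$$\|\hat g_j-g_j+\bar g_j\|=o_p(n^{-1/2})\quad(1\le j\le d),\qquad \Big\|\hat g-g-\frac1n\sum_{i=1}^n\varepsilon_i\Big\|=o_p(n^{-1/2}).$$
Consequently, $\sqrt n(\hat g_j-g_j)$ and $\sqrt n(\hat g-g)$ converge weakly in $L_2(du\times P_{\mathbf X})$ to centered Gaussian processes that do not depend on $\mathbf x$. Their covariance functions are $\mathrm E\{g_j(u,X_j)g_j(v,X_j)\}$ and $\mathrm E\{\varepsilon(u)\varepsilon(v)\}$, respectively.

To first order, the error process has no effect on $\hat g_j$. The remaining term arises from centering at the sample mean instead of the population mean, and would be present with noiseless responses. The leading error of the fitted surface is the one that would result from observing all $n$ densities at the predictor value of interest and averaging their transforms.

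Finally, $\tau$ can be selected by penalized validation, in the spirit of Wegkamp (2003). Suppose there are $2n$ subjects. Let $\tau_k=\min(2^k\kappa_n^*,\rho_n)$ for $0\le k\le k_n$, where $k_n$ is the first index with $\tau_k=\rho_n$. From the first $n$ subjects, compute $\hat g$ with $\tau=\tau_k$ for $k<k_n$, and compute $\hat g_0+\tilde g_+$ for $k=k_n$. Truncate these fits at $\pm(d+1)L$ and call the results $\hat g^{[k]}$. Let $\hat k$ minimize
$$n^{-1}\sum_{i=n+1}^{2n}\|\hat Y_i-\hat g^{[k]}(\mathbf X_i)\|_2^2+r_n(\tau_k)^2.\tag{3.1}$$
This procedure uses $\beta$, $s$ and $L$, but neither $\kappa$ nor $a_n$.

*Theorem 4.* Under (2.1), (D), (C), (S) and (E), we have $\|\hat g^{[\hat k]}-g\|=O_p(R_n(\kappa+a_n))$.

The map $\mathcal N$ is Lipschitz in $L_2$ on uniformly bounded sets. The same rate therefore holds for the root mean squared Wasserstein distance between the distributions with quantile densities $\mathcal N(\hat g^{[\hat k]}(\mathbf x))$ and $\mathcal N(g(\mathbf x))$.

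## 4. Illustrations

The following examples are analytical. We have not studied finite-sample performance.

### 4.1. Models With $\kappa=0$

Let $\alpha_1,\dots,\alpha_d$ be smooth functions with $\sup|\alpha_j|<1$. Let $V$ be a positive random function, independent of $\mathbf X$, with period $2^{-d}$ and $\int_0^1V=1$. Take the quantile density
$$V(u)\prod_{j=1}^d\{1+\alpha_j(X_j)\cos(2^j\pi u)\}.$$
The product equals one plus a trigonometric polynomial with frequencies between $1$ and $2^d-1$. The integral is therefore one, and (1.1) holds exactly. All predictors may be active, and the error may have infinite rank.

For a second example, let the $g_j$ be arbitrary smooth functions that are symmetric about $u=1/2$. Let $e^\varepsilon$ be proportional to $1+\zeta$, where $\zeta$ is antisymmetric about $1/2$. The predictors then govern the spread of the quantiles and the error governs skewness. Since $\int e^{g(\mathbf x)}\zeta=0$, we have $\kappa=0$. A statistician who knew of the symmetry could remove the error by symmetrizing each quantile density. Theorem 3 attains the root-$n$ rate without such knowledge.

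### 4.2. Models With $\kappa>0$

Adding to $g$ in either example an additive perturbation bounded by $t$ gives $\kappa\le t$, because $\Lambda$ is 1-Lipschitz in the supremum norm. Table 1 shows how the minimax rate changes with $t$.

**Table 1.** Minimax rates over $\mathcal P(t)$ for $(\beta,s)=(2,1)$.

| Bound on $\kappa$ | Rate |
|---|---|
| $t\le n^{-11/16}$ | $n^{-1/2}$ |
| $n^{-11/16}\le t\le n^{-2/5}$ | $t^{8/23}n^{-6/23}$ |
| $t\ge n^{-2/5}$ | $n^{-2/5}$ |

The simulation design of Han, Müller, and Park (2019) is of the renormalized type. Its signal and error both vary along $\sin(2\pi u)$, a direction in which $\Lambda$ is strictly convex, so $\kappa$ is a positive constant. Our results promise no gain in rate for such designs.

## Appendix: Proofs

Constants $C$ and $c$ depend only on $(d,\beta,s,L)$. We write $P\phi=\int\phi\,dP_{\mathbf X}$, $\eta_{(i)}=\eta(\cdot,\mathbf X_i)$ and $\|\eta\|_n^2=n^{-1}\sum_i\|\eta_{(i)}\|_2^2$. Put $\chi_i=\hat Y_i-Y_i$ and $\chi^*=\max_i\|\chi_i\|_\infty$. In a bound that holds for all test functions, the $O_p$ factor does not depend on the test function.

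The first two derivatives of $\Lambda$ at $\phi$ in the direction $\eta$ are $\langle\mathcal N(\phi),\eta\rangle$ and $[\eta]^2_{\mathcal N(\phi)}$. On uniformly bounded sets, $\mathcal N$ is bounded away from zero and infinity, and it is Lipschitz for both $\|\cdot\|_2$ and $\|\cdot\|_\infty$. Define
$$w=\mathrm Ee^\varepsilon,\qquad\xi=e^\varepsilon/w-1,\qquad m(\mathbf x)=\mathcal N(g(\mathbf x)+\log w),\qquad q(\mathbf x,\varepsilon)=\mathcal N(g(\mathbf x)+\varepsilon).$$
Let $m_i=m(\mathbf X_i)$ and $\bar\xi=n^{-1}\sum_i\xi_i$. The process $\xi$ is centered and independent of $\mathbf X$. Both $\xi$ and $m(\mathbf x)$ have derivatives in $u$ of order $0,\dots,s$ bounded by $C$.

### A.1. Proof of Proposition 1

Let $T_1=T-\mathrm E(T\mid\mathbf X)$. The residual in question is $\varepsilon-T_1$, and it determines the pair $(\varepsilon,T_1)$ because $\int\varepsilon=0$. If $\kappa=0$, then $T_1$ is a function of $\varepsilon$, so the residual is independent of $\mathbf X$. Conversely, if $(\varepsilon,T_1)$ is independent of $\mathbf X$, then $T_1=\mathrm E(T_1\mid\mathbf X,\varepsilon)=\mathrm E(T_1\mid\varepsilon)$, so $\kappa=0$.

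In (2.3) we may replace $T$ by $T-\mathrm E(T\mid\mathbf X)-\mathrm E(T\mid\varepsilon)+\mathrm ET$. The four terms are then centered and uncorrelated, and each has variance $\kappa^2$. ∎

### A.2. Preliminaries

Let $\underline\tau_n\le\tau\le\rho_n$ and $r=r_n(\tau)$. The identity $r^{2+\nu+1/\beta}=\tau^\nu\rho_n^{2+1/\beta}$ gives $\tau\le r\le\rho_n$. We have $\rho_n=h_0^\beta=(nh_0)^{-1/2}$ and $\underline\tau_n=\rho_n^2h_0^{-1/2}$, and hence
$$\frac{\rho_n^2}{h_0}\le\lambda\le1,\qquad \frac{\lambda^{\nu/2}}{nh}=r^2,\qquad n\lambda h\ge h_0^{-1/(2\beta)},\qquad \frac{\rho_n^2}{\sqrt h}\le r.\tag{A.1}$$
The third relation uses $n\lambda\ge h_0^{-2}$ and $h\ge\underline\tau_n^{1/\beta}=h_0^{2-1/(2\beta)}$. The fourth uses $r^2h=\lambda^{\nu/2}/n\ge\lambda/n\ge\rho_n^4$.

*Lemma 1.* Let $\ell_1,\dots,\ell_n$ be iid random linear functionals on a separable Hilbert space with norm $|\cdot|$. Suppose their squared norms are at most $B\le n/9$. With probability at least $1-8(B+1)e^{-n/(10B)}$, for all $\phi$,
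$$\Big|n^{-1}\sum_i\ell_i(\phi)^2-\mathrm E\ell_1(\phi)^2\Big|\le\tfrac12\{\mathrm E\ell_1(\phi)^2+|\phi|^2\}.$$

*Proof.* By taking increasing subspaces with dense union, it suffices to treat finite dimension. We use Theorem 7.7.1 of Tropp (2015). It states that if $M_i$ are independent centered symmetric matrices with largest eigenvalues at most $b$, and $\sum_i\mathrm EM_i^2\preceq V$ with $v=\|V\|_{\rm op}$, then
$$\Pr\Big\{\lambda_{\max}\Big(\sum_iM_i\Big)\ge t\Big\}\le\frac{4\operatorname{tr}V}{v}\exp\Big(-\frac{t^2/2}{v+bt/3}\Big),\qquad t\ge\sqrt v+b/3.$$
Let $\Sigma=\mathrm E\ell_1\ell_1^\top$, $W_i=(\Sigma+I)^{-1/2}\ell_i$ and $M_i=\pm(W_iW_i^\top-\mathrm EW_iW_i^\top)/n$. We may take $b=B/n$. Moreover, $\sum_i\mathrm EM_i^2\preceq(B/n)\Sigma(\Sigma+I)^{-1}$ and $\operatorname{tr}\Sigma\le B$. Raising the top eigenvalue of this bound to $B/n$ gives a matrix $V$ with $v=B/n$ and $\operatorname{tr}V/v\le B+1$. Now take $t=1/2$. ∎

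For $b\in\{h_0,h\}$, define
$$|\phi|_b^2=P\phi^2+b^{2\beta}J(\phi),\qquad\|\eta\|_b^2=\int_0^1|\eta(u,\cdot)|_b^2\,du.$$
By (D), these are Hilbert norms on $\mathcal A$ and $\mathcal H$. The Sobolev inequality on intervals of length $b$, applied to each centered component, gives
$$\sup_{\mathbf x}\phi(\mathbf x)^2\le Cb^{-1}|\phi|_b^2.\tag{A.2}$$
Thus evaluation at $\mathbf x$ has a representer $k_{b,\mathbf x}$ with $|k_{b,\mathbf x}|_b^2\le C/b$. By (A.1), $nb$ grows at least as a power of $n$. Lemma 1, with squared norm $|\cdot|_b^2/2$, shows that with probability tending to one,
$$\tfrac14|\phi|_b^2\le P_n\phi^2+b^{2\beta}J(\phi)\le2|\phi|_b^2\qquad\text{for all }\phi\in\mathcal A.\tag{A.3}$$
We work on this event.

For $\zeta_i=\varepsilon_i$ or $\zeta_i=\xi_i$, we also have
$$|(P_n-P)\phi|+\sup_u\Big|n^{-1}\sum_i\zeta_i(u)\phi(\mathbf X_i)\Big|\le O_p((nb)^{-1/2})|\phi|_b.\tag{A.4}$$
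For the first term, compute the variance of $n^{-1}\sum_ik_{b,\mathbf X_i}$. For the second, let $G(u)=n^{-1}\sum_i\zeta_i(u)k_{b,\mathbf X_i}$. Then $\sup_u|G(u)|_b\le\int_0^1(|G|_b+|G'|_b)$, and both integrands have second moment at most $C/(nb)$. The same argument gives $\|\bar\xi\|_\infty=O_p(n^{-1/2})$.

### A.3. Proof of Theorem 1

**The pilot.** Let $g^*=g_+-P_ng_+$ and $\Delta=g^*-\tilde g_+\in\mathcal H_n$. We use $J$ and $\mathcal J$ also for the associated bilinear forms. By (A.3), (2.4) has a unique minimizer. For each $u$, its normal equation in the direction $\Delta(u,\cdot)$ reads
$$P_n\Delta^2+h_0^{2\beta}J(\Delta)=-n^{-1}\sum_i(\varepsilon_i+\chi_i)\Delta_{(i)}+h_0^{2\beta}J(g^*,\Delta).$$
By (A.3), (A.4), (C) and (E), the right side is at most $O_p(\rho_n)|\Delta(u,\cdot)|_{h_0}$, uniformly in $u$. With (A.1)–(A.3), this gives
$$\sup_u|\Delta(u,\cdot)|_{h_0}=O_p(\rho_n),\qquad\|\Delta\|_\infty^2=O_p(\rho_n^2/h_0)=O_p(\lambda),\qquad\|\Delta^2\|_n=O_p(\underline\tau_n).\tag{A.5}$$
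Since $\rho_n^2/h_0\to0$, we may assume $\|\Delta\|_\infty+\chi^*\le1$. All arguments of $\Lambda$ and $\mathcal N$ below are then uniformly bounded. We will use the identity
$$\tilde g_+(\mathbf X_k)+\tilde\varepsilon_i=g(\mathbf X_k)+\varepsilon_i+\chi_i+\Delta_{(i)}-\Delta_{(k)}.\tag{A.6}$$

Let $D(\eta)^2$ be the quadratic part of (2.5),
$$D(\eta)^2=\frac1n\sum_i[\eta_{(i)}]^2_{\tilde m_i}+\frac1{\lambda n'}\sum_{\mathcal I}(\tilde A_{ik}\eta)^2+h^{2\beta}\mathcal J(\eta),$$
and define
$$\sigma(\eta)^2=\mathrm E\big([\xi,\eta(\mathbf X)]_{m(\mathbf X)}\big)^2,\qquad Q(\eta)^2=\|\eta\|_h^2+\lambda^{-1}\sigma(\eta)^2.$$
The next three lemmas show that $D$ controls $Q$, that the noise is small in the norm dual to $Q$, and that the pilot error has a negligible effect.

*Lemma 2.* For all $\eta\in\mathcal H_n$, $Q(\eta)\le O_p(1)D(\eta)$.

*Proof.* Since $\int\eta_{(i)}=0$, we have $[\eta_{(i)}]^2_{\tilde m_i}=\min_a\int\tilde m_i(\eta_{(i)}-a)^2\ge c\|\eta_{(i)}\|_2^2$. Hence (A.3) gives
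$$\|\eta\|_h\le CD(\eta).\tag{A.7}$$

To bound $\sigma$, define
$$A_{ik}\eta=\langle q(\mathbf X_k,\varepsilon_i)-q(\mathbf X_i,\varepsilon_k),\ \eta_{(k)}-\eta_{(i)}\rangle.$$
For fixed $\eta\in\mathcal H$, the conditional mean of $A_{12}\eta$ given $(\mathbf X_2,\varepsilon_1)$ is $\langle q(\mathbf X_2,\varepsilon_1),\eta_{(2)}-P\eta\rangle$ plus a function of $\mathbf X_2$. Therefore
$$\mathrm E(A_{12}\eta)^2\ge\mathrm E\operatorname{var}\{\langle q(\mathbf X,\varepsilon),\eta(\mathbf X)-P\eta\rangle\mid\mathbf X\}.$$

Fix $\mathbf x$, suppress it from the notation, and let $\theta=\langle m,1+\xi\rangle$. Then $0<\theta\le C$ and $m(1+\xi)=\theta q$, so that $\mathrm E\theta=1$ and $\mathrm E(\theta q)=m$. For any $\phi\in L_2$, it follows that $[\xi,\phi]_m=\theta\langle q-m,\phi\rangle$ and
$$\mathrm E([\xi,\phi]_m)^2\le C\,\mathrm E\{\theta\langle q-m,\phi\rangle^2\}=C\min_a\mathrm E\{\theta(\langle q,\phi\rangle-a)^2\}\le C\operatorname{var}\langle q,\phi\rangle.$$
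Combining the last two displays gives, for all $\eta\in\mathcal H$,
$$\sigma(\eta)^2\le C\,\mathrm E(A_{12}\eta)^2+C\|P\eta\|_2^2.\tag{A.8}$$

For $\eta\in\mathcal H_n$, (A.4) and (A.1) give $\|P\eta\|_2^2\le O_p(\lambda)\|\eta\|_h^2$. By (A.2), $(A_{ik}\eta)^2\le Ch^{-1}\|\eta\|_h^2$. Apply Lemma 1 to the $n'$ independent pairs, with squared norm $\lambda\|\cdot\|_h^2$ and $B=C/(\lambda h)$. By (A.1), with probability tending to one,
$$\mathrm E(A_{12}\eta)^2\le\frac2{n'}\sum_{\mathcal I}(A_{ik}\eta)^2+\lambda\|\eta\|_h^2\qquad\text{for all }\eta\in\mathcal H.$$
Finally, (A.5) and (A.6) give
$$\frac1{n'}\sum_{\mathcal I}(A_{ik}\eta-\tilde A_{ik}\eta)^2\le C(\|\Delta\|_\infty+\chi^*)^2\|\eta\|_n^2\le O_p(\lambda)\|\eta\|_h^2.$$
Inserting these bounds in (A.8) and using (A.7) yields $\sigma(\eta)^2\le O_p(\lambda)D(\eta)^2$. ∎

*Lemma 3.* For all $\eta\in\mathcal H$, $\big|n^{-1}\sum_i[\xi_i-\bar\xi,\eta_{(i)}]_{m_i}\big|\le O_p(r)Q(\eta)$.

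*Proof.* Let $\ell_{\mathbf x,\xi}(\eta)=[\xi,\eta(\mathbf x)]_{m(\mathbf x)}$. Let $b_1\ge b_2\ge\dots$ be the eigenvalues of the covariance operator of $\ell=\ell_{\mathbf X,\xi}$ on $(\mathcal H,\|\cdot\|_h)$. The mean square of $\ell$ in the norm dual to $Q$ is
$$\Gamma=\sum_k\frac{b_k}{1+b_k/\lambda}\le\sum_k\min(b_k,\lambda).$$
Here $\Gamma/\lambda$ is an effective dimension in the sense of Caponnetto and De Vito (2007).

The average $n^{-1}\sum_i\ell_{\mathbf X_i,\xi_i}$ has mean square $\Gamma/n$ in this dual norm. So does $\ell_{\mathbf X_i,\bar\xi}=n^{-1}\sum_k\ell_{\mathbf X_i,\xi_k}$ for each $i$, since its summands are independent and centered given $\mathbf X_i$. By the triangle inequality and (A.1), it suffices to show that $\Gamma\le C\lambda^{\nu/2}/h$.

Suppose a random functional $\ell'$ takes values in a nonrandom space of dimension $N$. Then $\sum_{k>N}b_k\le\mathrm E\|\ell-\ell'\|_*^2$, where $\|\cdot\|_*$ is dual to $\|\cdot\|_h$. Hence
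$$\Gamma\le\lambda N+\mathrm E\|\ell-\ell'\|_*^2.\tag{A.9}$$
We construct $\ell'$ by approximating in $u$ and in $\mathbf x$.

Write $\ell(\eta)=\langle\zeta,\eta(\mathbf X)\rangle$, where $\zeta=m(\mathbf X)\{\xi-\langle m(\mathbf X),\xi\rangle\}$ has $s$ bounded derivatives. Let $\Pi_l$ be the $L_2$ projection onto piecewise polynomials of degree less than $s$ on $2^l$ equal cells, with $\Pi_{-1}=0$. Put $\zeta_l=(\Pi_l-\Pi_{l-1})\zeta$. Then
$$\|\zeta_l\|_2+\|\zeta-\Pi_l\zeta\|_2\le C2^{-ls}.$$

For $\phi\in\mathcal A$, let $\mathcal T_K\phi$ replace each component, on each of $K$ equal cells, by its Taylor polynomial of degree $\beta-1$ at the left endpoint. This linear map has rank at most $d\beta K$, and
$$\|\phi-\mathcal T_K\phi\|_\infty\le CK^{1/2-\beta}J(\phi)^{1/2}\le Ch^{-1/2}(Kh)^{1/2-\beta}|\phi|_h.$$

Since $s\le\beta-1$, we can fix $\alpha$ with $s/(\beta-1/2)<\alpha<1$. For an integer $l_0\ge0$, set $K_l=\lceil h^{-1}2^{\alpha(l_0-l)}\rceil$ and
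$$\ell'(\eta)=\sum_{l=0}^{l_0}\langle\zeta_l,(\mathcal T_{K_l}\eta)(\mathbf X)\rangle,$$
where $\mathcal T_K$ acts separately for each $u$. Then $N\le C\sum_{l\le l_0}2^lK_l\le C2^{l_0}/h$, and
$$\|\ell-\ell'\|_*\le Ch^{-1/2}\Big(2^{-l_0s}+\sum_{l\le l_0}2^{-ls}\,2^{-\alpha(\beta-1/2)(l_0-l)}\Big)\le Ch^{-1/2}2^{-l_0s}.$$
Choosing $2^{l_0}\asymp\lambda^{-1/(2s+1)}$ in (A.9) gives $\Gamma\le C\lambda^{2s/(2s+1)}/h$, as required. ∎

*Lemma 4.* For all $\eta\in\mathcal H$,
$$\Big|n^{-1}\sum_i[\tilde Z_i-\Delta_{(i)},\eta_{(i)}]_{\tilde m_i}-n^{-1}\sum_i[\xi_i-\bar\xi,\eta_{(i)}]_{m_i}\Big|\le O_p(r)\|\eta\|_h.$$

*Proof.* Let $V=n^{-1}\sum_i(1+\xi_i)e^{\Delta_{(i)}+\chi_i}$ and $z=\Delta-\log V$. Since $\tilde\varepsilon_i=g_0+P_ng_++\varepsilon_i+\Delta_{(i)}+\chi_i$, we have
$$\tilde Z_i=(1+\xi_i)e^{z_{(i)}+\chi_i},\qquad\tilde m_i=m_ie^{-z_{(i)}}/\langle m_i,e^{-z_{(i)}}\rangle.$$
Expand the exponential in $V$ and use $P_n\Delta=0$, (A.4) and (A.5). This gives $\|V-1-\bar\xi\|_\infty=O_p(\rho_n^2+a_n)$, and therefore $\|\log V-\bar\xi\|_\infty=O_p(\tau)$. In particular, $z$ also satisfies the three bounds in (A.5).

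Removing $\chi_i$ from $\tilde Z_i$ changes the first average by at most $O_p(\tau)\|\eta\|_n$. We split what remains as $(e^{z_{(i)}}-\Delta_{(i)})+\xi_ie^{z_{(i)}}$.

For the first part, $e^z-\Delta=1-\log V+O(z^2)$ and $\|\tilde m_i-m_i\|_2\le C\|z_{(i)}\|_2$. Hence
$$n^{-1}\sum_i[e^{z_{(i)}}-\Delta_{(i)},\eta_{(i)}]_{\tilde m_i}=-n^{-1}\sum_i[\bar\xi,\eta_{(i)}]_{m_i}+O_p(\tau+n^{-1/2}\rho_n)\|\eta\|_n,$$
and $n^{-1/2}\rho_n\le\tau\le r$.

For the second part, suppress the index $i$. A Taylor expansion gives
$$\begin{aligned}[\xi e^z,\eta]_{\tilde m}&=\frac{\langle m\xi,\eta\rangle-\langle m,\xi\rangle\langle\tilde m,\eta\rangle}{\langle m,e^{-z}\rangle}\\&=[\xi,\eta]_m+\langle m,z\rangle[\xi,\eta]_m+\langle m,\xi\rangle[z,\eta]_m+O(\|z^2\|_2\|\eta\|_2).\end{aligned}$$
The remainders average to $O_p(\tau)\|\eta\|_n$. The average of the two middle terms is a sum of three expressions of the form
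$$\int n^{-1}\sum_i\zeta_i(u,v)\,z(u,\mathbf X_i)\,\eta(v,\mathbf X_i)\,\pi(du,dv).\tag{A.10}$$
Here $\pi$ is the uniform distribution on the unit square or on its diagonal. Each $\zeta_i(u,v)$ is a bounded function of $(\mathbf X_i,\xi_i)$ that is linear in $\xi_i$, so it has conditional mean zero given $\mathbf X_i$.

The integrand in (A.10) is the inner product of $z(u,\cdot)\otimes\eta(v,\cdot)$ with
$$G(u,v)=n^{-1}\sum_i\zeta_i(u,v)\,k_{h_0,\mathbf X_i}\otimes k_{h,\mathbf X_i}$$
in the tensor product of $(\mathcal A,|\cdot|_{h_0})$ and $(\mathcal A,|\cdot|_h)$. The mean squared norm of $G(u,v)$ is at most $C/(nh_0h)=C\rho_n^2/h$. By the Cauchy–Schwarz inequality and (A.1), the absolute value of (A.10) is at most
$$O_p(\rho_nh^{-1/2})\sup_u|z(u,\cdot)|_{h_0}\|\eta\|_h=O_p(\rho_n^2h^{-1/2})\|\eta\|_h\le O_p(r)\|\eta\|_h.\qquad∎$$

**Completion of the proof.** By (A.7), the continuous quadratic functional (2.5) is coercive on $\mathcal H_n$, so it has a unique minimizer. Let $\delta=\hat\eta-\Delta=\hat g_+-g^*$. The normal equation in the direction $\delta$ is
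$$D(\delta)^2=\frac1n\sum_i[\tilde Z_i-\Delta_{(i)},\delta_{(i)}]_{\tilde m_i}-\frac1{\lambda n'}\sum_{\mathcal I}(\tilde S_{ik}+\tilde A_{ik}\Delta)\tilde A_{ik}\delta-h^{2\beta}\mathcal J(g^*,\delta).$$
By Lemmas 2–4, the first term is at most $O_p(r)D(\delta)$. The third is at most $Ch^\beta D(\delta)=CrD(\delta)$ in absolute value.

For the second term, (A.6) and a Taylor expansion of $\Lambda$ give
$$|\tilde S_{ik}+\tilde A_{ik}\Delta-S_{ik}|\le C(\chi^*+\|\Delta_{(i)}\|_2^2+\|\Delta_{(k)}\|_2^2).$$
By Proposition 1 and (A.5), the root mean square of $\tilde S_{ik}+\tilde A_{ik}\Delta$ over $\mathcal I$ is $O_p(\kappa+a_n+\underline\tau_n)=O_p(\tau)$. The second term is therefore at most $O_p(\tau/\sqrt\lambda)D(\delta)=O_p(r)D(\delta)$ in absolute value. Thus $\|\delta\|_h\le CD(\delta)=O_p(r)$.

The empirically centered components of $\delta$ are $\delta_j=\hat g_j-g_j+\bar g_j$. By (D), $\|\delta_j-P\delta_j\|_h\le C\|\delta\|_h$. Since $P\delta_j=(P-P_n)(\delta_j-P\delta_j)$, (A.4) gives $\|P\delta_j\|_2=O_p(r)$. Hence $\|\delta_j\|=O_p(r)$. The same argument, applied to $\Delta$ and $h_0$, proves the statement about the pilot. ∎

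### A.4. Proofs of Theorem 2(i) and Theorem 3

Let $\bar\varepsilon$ and $\bar\chi$ be the averages of the $\varepsilon_i$ and the $\chi_i$. Then
$$\hat g_0-g_0=\sum_{j=1}^d\bar g_j+\bar\varepsilon+\bar\chi,\qquad \hat g-g=\bar\varepsilon+\bar\chi+(\hat g_+-g^*).$$
The averages $\bar g_j$ and $\bar\varepsilon$ are $O_p(n^{-1/2})$ in $L_2$. Theorem 1 holds along every sequence of distributions in $\mathcal P(t_n)$, and hence uniformly over these classes. Since $r_n(\underline\tau_n)\le n^{-1/2}$, Theorem 2(i) follows.

In Theorem 3 we have $\tau=o(\kappa_n^*)$, so both $r_n(\tau)$ and $a_n$ are $o(n^{-1/2})$. This gives the two expansions. The limits follow from the central limit theorem in $L_2[0,1]$. ∎

### A.5. Proof of Theorem 2(ii)

We use the two-point method and Assouad's method (Tsybakov 2009, chap. 2). If two laws have squared Hellinger distance $O(1/n)$, the total variation distance between their $n$-fold products stays bounded away from one. The two error probabilities of any test between them then have a sum bounded away from zero.

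Fix a smooth function $\varphi$ supported in $(0,1)$ with $\int\varphi=0$ and $\int\varphi^2=1$. Let $U,U_1,U_2,\dots$ be iid with density $\cos^2(\pi v/2)$ on $[-1,1]$. The square root of this density has a square integrable derivative on $\mathbb R$. Hence the squared Hellinger distance between the laws of $U$ and $U+v$ is at most $Cv^2$. Below, $c_1\le1$ is a small positive constant, and $\mathbf X$ is uniform unless stated otherwise.

**The bound $n^{-1/2}$.** For $g_1$, take $\varepsilon=0$ and $Y=c_1(X_1-1/2)\varphi$. Let the predictors be independent, and give $X_1$ one of the two densities $1\pm n^{-1/2}(x-1/2)$. The two centered components $g_1$ differ by $c_1\varphi/(6\sqrt n)$. For $g$, take $Y=c_1(U\pm n^{-1/2})\varphi$. In each case both laws belong to $\mathcal P(0)$, their norms $\|\cdot\|$ are uniformly equivalent, and their squared Hellinger distance is $O(1/n)$. This proves the lower bound $cn^{-1/2}$.

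**The remaining range.** Let $\tau=\min(t_n,\rho_n)$ and $r=r_n(\tau)$. We may assume $r\ge n^{-1/2}$, so that $r=R_n(t_n)$. Set
$$K_x=\lceil r^{-1/\beta}\rceil,\qquad K_u=\lceil(r/\tau)^{2/(2s+1)}\rceil.$$
Since $1\le(r/\tau)^\nu=(nr^{2+1/\beta})^{-1}\le r^{-1/\beta}$, we have
$$K_u\le K_x,\qquad r^2K_u^{-2s-1}\le\tau^2,\qquad nr^2K_u^{2s}/K_x\le C.\tag{A.11}$$

Let $\varphi_a(u)=\varphi(K_uu-a+1)$ for $1\le a\le K_u$, and $\psi_b(x)=\varphi(K_xx-b+1)$ for $1\le b\le K_x$. For signs $\omega_{ab}\in\{-1,1\}$, define
$$g=g_1=c_1r\sum_{a,b}\omega_{ab}\varphi_a(u)\psi_b(x_1),\qquad\varepsilon=c_1K_u^{-s}\sum_aU_a\varphi_a,$$
and generate $f$ by (2.1). The centering conditions and (D) hold. For small $c_1$, so do (C) and (S), because $K_u\le K_x$ and $rK_x^\beta\le C$.

To bound $\kappa$, note that the derivative of $T(\mathbf x,\varepsilon)-\Lambda(\varepsilon)$ with respect to $U_a$ is
$$c_1K_u^{-s}\langle\mathcal N(g(\mathbf x)+\varepsilon)-\mathcal N(\varepsilon),\varphi_a\rangle.$$
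Its absolute value is at most $Cc_1^2rK_u^{-s-1}$. The Efron–Stein inequality and (A.11) give
$$\kappa^2\le\mathrm E\operatorname{var}\{T-\Lambda(\varepsilon)\mid\mathbf X\}\le Cc_1^4r^2K_u^{-2s-1}\le\tau^2$$
for small $c_1$. All these laws therefore belong to $\mathcal P(t_n)$.

Observing $(\mathbf X,f)$ is equivalent to observing $\mathbf X$ and the coefficients $U_a+rK_u^s\sum_b\omega_{ab}\psi_b(X_1)$. Changing one sign shifts one coefficient by at most $CrK_u^s$, on an event of probability at most $1/K_x$. By (A.11), the squared Hellinger distance is at most $C/n$.

Given any estimator, estimate $\omega_{ab}$ by the sign of its inner product with $\varphi_a\psi_b$. Let $F\in[0,1]$ be the fraction of wrong signs. By orthogonality, the squared estimation error is at least $c_1^2r^2F$. Under the uniform prior on the signs, the testing bound gives $\mathrm EF\ge c$, and hence $\Pr(F\ge c/2)\ge c/2$. This proves the claim for both $g_1$ and $g$. ∎

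### A.6. Proof of Theorem 4

Condition on the first $n$ subjects. Put $W_k=\hat g^{[k]}-g$, $v_k=r_n(\tau_k)^2$ and
$$B_k^\pm=n^{-1}\sum_{i>n}\big\{(1\pm\tfrac12)\|W_k(\mathbf X_i)\|_2^2-2\langle\varepsilon_i,W_k(\mathbf X_i)\rangle\big\}.$$
After subtraction of a term that does not depend on $k$, criterion (3.1) lies between $B_k^-+v_k-2(\chi^*)^2$ and $B_k^++v_k+2(\chi^*)^2$.

Since $W_k$ and $\varepsilon$ are bounded, $B_k^\pm$ has mean $(1\pm\frac12)\|W_k\|^2$ and variance at most $C\|W_k\|^2/n$. By Chebyshev's inequality,
$$\Pr\Big(|B_k^\pm-\mathrm EB_k^\pm|>\tfrac14\|W_k\|^2+v_k+\frac Mn\Big)\le\frac C{nv_k+M}.$$
The numbers $nv_k$ start at one and grow geometrically for $k<k_n$. The sum of these probabilities over $k$ therefore tends to zero as $M\to\infty$, uniformly in $n$. Outside the exceptional events, for every $k$,
$$\tfrac14\|W_{\hat k}\|^2\le\tfrac74\|W_k\|^2+2v_k+2M/n+4(\chi^*)^2.$$

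Take the smallest $k$ with $\tau_k\ge\min(\kappa+a_n,\rho_n)$. Then $a_n^2\le v_k\le4R_n(\kappa+a_n)^2$. Truncation does not increase the error, since $|g|\le(d+1)L$. Theorem 1 and the identities in Section A.4 thus give $\|W_k\|^2=O_p(v_k)$, which completes the proof. ∎

## References

Caponnetto, A., and De Vito, E. (2007), "Optimal Rates for the Regularized Least-Squares Algorithm," *Foundations of Computational Mathematics*, 7, 331–368.

Cook, R. D., Li, B., and Chiaromonte, F. (2010), "Envelope Models for Parsimonious and Efficient Multivariate Linear Regression," *Statistica Sinica*, 20, 927–960.

Duan, N. (1983), "Smearing Estimate: A Nonparametric Retransformation Method," *Journal of the American Statistical Association*, 78, 605–610.

Ferrere, B., Gamboa, F., and Loubes, J.-M. (2026), "Minimax Additive Regression Under Unknown Dependent Designs," arXiv:2609.39212.

Han, K., Müller, H.-G., and Park, B. U. (2019), "Additive Functional Regression for Densities as Responses," *Journal of the American Statistical Association*, DOI: 10.1080/01621459.2019.1604365.

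Jacobson, T. (2025), "Nonparametric Envelopes for Flexible Response Reduction," arXiv:2509.07248.

Jeon, J. M., and Park, B. U. (2020), "Additive Regression With Hilbertian Responses," *Annals of Statistics*, 48, 2671–2697.

Jirak, M., Meister, A., and Rohde, A. (2026), "Asymptotic Equivalence for Nonparametric Additive Regression," arXiv:2602.10274.

Kokoszka, P., Miao, H., Petersen, A., and Shang, H. L. (2019), "Forecasting of Density Functions With an Application to Cross-Sectional and Intraday Returns," *International Journal of Forecasting*, 35, 1304–1317.

Mammen, E., Linton, O., and Nielsen, J. (1999), "The Existence and Asymptotic Properties of a Backfitting Projection Algorithm Under Weak Conditions," *Annals of Statistics*, 27, 1443–1490.

Petersen, A., and Müller, H.-G. (2016), "Functional Data Analysis for Density Functions by Transformation to a Hilbert Space," *Annals of Statistics*, 44, 183–218.

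——— (2019), "Fréchet Regression for Random Objects With Euclidean Predictors," *Annals of Statistics*, 47, 691–719.

Petersen, A., Zhang, C., and Kokoszka, P. (2022), "Modeling Probability Density Functions as Data Objects," *Econometrics and Statistics*, 21, 159–178.

Stone, C. J. (1985), "Additive Regression and Other Nonparametric Models," *Annals of Statistics*, 13, 689–705.

Talská, R., Menafoglio, A., Machalová, J., Hron, K., and Fišerová, E. (2018), "Compositional Regression With Functional Response," *Computational Statistics & Data Analysis*, 123, 66–85.

Tropp, J. A. (2015), "An Introduction to Matrix Concentration Inequalities," *Foundations and Trends in Machine Learning*, 8, 1–230.

Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, New York: Springer.

Wahba, G. (1990), *Spline Models for Observational Data*, Philadelphia: SIAM.

Wegkamp, M. (2003), "Model Selection in Nonparametric Regression," *Annals of Statistics*, 31, 252–273.
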